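# A Short Proof of Locally-Adaptive Regret in Nonparametric Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that competes with Lipschitz functions should pay less in regions where the competitor varies slowly. Kuzborskij and Cesa-Bianchi gave a guarantee of this kind for an algorithm that aggregates local learners over a hierarchical net. We give a short, self-contained proof of their local Lipschitzness theorem, with explicit constants and only logarithmic dependence on the depth. The proof bounds the regret one node at a time and counts the leaves of a pruning by sorting them. It needs no relative entropy and no comparison of volumes across scales. The theorem presupposes that the run builds a hierarchical net. Separately from the proof, we show that the printed subroutine can violate this premise and then suffer linear regret, and we give two replacements for which the bound holds on every sequence.

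## 1 Introduction

In online regression, each round $t=1,2,\dots$ presents an instance $x_t\in\mathcal X\subset\mathbb R^d$. The learner answers with $\hat y_t\in[0,1]$, sees the label $y_t\in[0,1]$, and pays $\ell_t(\hat y_t)=\frac12(y_t-\hat y_t)^2$. Its regret against a function $f:\mathcal X\to[0,1]$ is

$$R_T(f)=\sum_{t=1}^T\Big(\ell_t(\hat y_t)-\ell_t\big(f(x_t)\big)\Big).$$

We write $a=d/(d+1)$ throughout. The method of Hazan and Megiddo [1] covers the instances with balls and runs one learner in each. Against $L$-Lipschitz functions it has regret $\widetilde O((LT)^a)$, a bound that is governed by the steepest region of $f$.

**Local Lipschitzness.** Kuzborskij and Cesa-Bianchi [2] use a tree with $D$ levels of balls, tuned to constants $L_1<\dots<L_D$. A pruning $E$ of the tree selects a level for each region. Their main result [2, Theorem 1] says that if $f$ varies at rate at most $L_k$ on the level-$k$ leaves of $E$, then

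$$R_T(f)=\widetilde O\Big(\mathbb E\big[L_K^a\big]\,T^a+\sum_{k=1}^D (L_k\,T_{E,k})^a\Big).\tag{1}$$

Here $K$ is the level of a uniformly random leaf, and $T_{E,k}$ counts the rounds spent in level-$k$ leaves. Our main contribution is a short proof of (1) for the same algorithm, prunings and competitors (Theorem 1).

**The net premise.** The theorem in [2] is stated for the hierarchical net resulting from the run. Its proof takes as given that the active nodes form paths and that the centers on each level are well separated. We prove (1) under the same premise. Some premise is necessary: the subroutine printed in [2] does not always keep its centers separated, and (1) can then fail (Proposition 1). A change to that subroutine alone makes (1) unconditional (Theorem 2).

**Intuition about the proof.** The algorithm conserves total weight, and regret against a node makes that node's weight grow exponentially. Each leaf of $E$ therefore costs only a logarithm, in addition to the variation of $f$ on it.

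It remains to count the leaves. List them from shallowest to deepest. Each of the first $j$ leaves has its own descendant on the level of the $j$-th leaf, so that level has at least $j$ nodes. Averaging over $j$ gives

$$|E|\le 2\,\mathbb E\big[\text{number of nodes on level }K\big].$$

The usual packing bound for a single level turns this into the first term of (1).

The complete proof is in Appendices B and C and invokes no result from the literature. Appendices A and D concern only the net premise.

## 2 Definitions

Let $\mathcal X$ be the unit ball of a norm on $\mathbb R^d$, with $d\ge1$. Points are *$\varepsilon$-separated* if their pairwise distances exceed $\varepsilon$. The number of $\varepsilon$-separated points in a ball of radius $r$ is at most

$$(1+2r/\varepsilon)^d,\tag{2}$$

because the balls of radius $\varepsilon/2$ around them are disjoint and fit in a ball of radius $r+\varepsilon/2$.

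Let $\rho(k,t)>0$ be the radius used on level $k$ in round $t$.

**Definition 1 (Routing tree, hierarchical net).** A *routing tree* for $x_1,\dots,x_T$ is a rooted tree $\mathcal T$ whose non-root nodes form levels $S_1,\dots,S_D$. Each such node $v$ has a center $x_v\in\mathcal X$, and each round $t$ has a downward path $\pi_t$ from level $1$ to level $D$. We require that every non-root node lies on some $\pi_t$, and that

$$\|x_t-x_v\|\le\rho(k,t)\qquad\text{for } v\in\pi_t\cap S_k .\tag{3}$$

We call $\mathcal T$ a *hierarchical net* if, in addition, the centers of the nodes in each $S_k$ are $\rho(k,T)$-separated.

The nets of [2] also have nested levels that cover the instances. We do not use those two properties.

The nodes of $\pi_t$ are *active* in round $t$, and $T_v=\{t\le T: v\in\pi_t\}$. A *pruning* is obtained by choosing some non-root nodes and removing everything below them. We identify it with its set of leaves $E$. Each $\pi_t$ meets $E$ exactly once, so the sets $T_v$ with $v\in E$ partition the rounds. We write

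$$E_k=E\cap S_k,\qquad T_{E,k}=\sum_{v\in E_k}|T_v|,\qquad \mathbb P(K=k)=\frac{|E_k|}{|E|}.$$

## 3 Related work

Competing with the best pruning of a tree was studied by Helmbold and Schapire [3], and through sleeping experts by Freund et al. [4]. Mourtada and Maillard [5] bound the regret against each sleeping expert when the pool of experts grows and the prior is unnormalized. The weight argument in our Lemma 1 is the standard one behind such bounds. The rest of that lemma is the classical analysis of Follow the Leader [6], written using Welford's recurrence [7]. Comparing each local learner with the value of $f$ at its center follows [1, 2].

The proof in [2] starts from a relative-entropy bound for sleeping experts (their Theorem 4). It adds an invariance lemma for the initial weights (Lemma 1), a reduction to prunings (Theorem 5), and a regret decomposition (Lemma 2). The leaves are then counted by a volume estimate involving all levels at once, followed by the inequality between harmonic and arithmetic means (Lemma 3). We replace the first three results by a three-line argument about one node, and the last by the sorting argument. The latter is elementary, but we have not seen it used for this problem.

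Our route also avoids two unjustified steps in [2]. The volume estimate treats the balls of the leaves as disjoint, whereas the balls of a net may overlap. The approximation step bounds $\sum_{v\in E_k}\sum_{j\le|T_v|}j^{a-1}$ by $T_{E,k}^a/a$, which fails when there are many leaves and each is active once.

Liautaud, Gaillard and Wintenberger [8] obtain locally adaptive bounds with better rates, and recover bounds of the type (1) by grouping leaves by depth and applying Hölder's inequality. They treat Besov spaces in [9]. The result in [8] concerns a different algorithm, which combines chaining on a regular partition with parameter-free optimizers and second-order aggregation.

One of our replacement subroutines borrows the geometric radii of net-trees and cover trees [10, 11] and combines them with the doubling trick.

## 4 Description of the algorithm

The following is Algorithm 1 of [2]. Each node $v$ holds a weight $w_v$, equal to $1$ at creation. It also runs Follow the Leader: its prediction $\hat y_{v,t}$ is the mean of the labels it has received, or a fixed default in $[0,1]$ if it has received none.

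> **Algorithm 1.** In each round $t$:
>
> 1. Receive $x_t$ and call a routing subroutine to obtain the active nodes $\pi_t$.
> 2. Set $p_v=w_v/\sum_{u\in\pi_t}w_u$ for $v\in\pi_t$, and predict $\hat y_t=\sum_{v\in\pi_t}p_v\,\hat y_{v,t}$.
> 3. Observe $y_t$ and pass it to the active nodes.
> 4. For $v\in\pi_t$, multiply $w_v$ by $e^{-\ell_t(\hat y_{v,t})/2}/Z_t$, where $Z_t=\sum_{u\in\pi_t}p_u\,e^{-\ell_t(\hat y_{u,t})/2}$.

The routing subroutine of [2], `propagate`, visits the levels from the top. On level $k$ it considers the centers that lie in the ball selected on the previous level, which has radius $\rho(k-1,t)$. On level $1$ it considers all centers. It activates the one nearest to $x_t$ if that center is within $\rho(k,t)$. Otherwise it creates and activates a node centered at $x_t$.

## 5 Applications

**Local Lipschitzness.** Fix $0<L_1<\dots<L_D$, and put

$$\rho(k,t)=(L_kt)^{-1/(d+1)},\qquad N_k=\max\{1,(L_kT)^a\}.$$

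**Definition 2 (Admissible functions [2]).** The class $\mathcal F(E,\mathcal T)$ consists of the functions $f:\mathcal X\to[0,1]$ such that, for all $k$, all $v\in E_k$, all $t\le T$ and all $x\in\mathcal X$,

$$\|x-x_v\|\le\rho(k,t)\quad\Longrightarrow\quad |f(x)-f(x_v)|\le L_k\,\rho(k,t).$$

**Theorem 1.** *Suppose that $T$ rounds of Algorithm 1, with `propagate` or any other subroutine, produce a routing tree $\mathcal T$. Then for every pruning $E$ and every $f\in\mathcal F(E,\mathcal T)$,*

$$R_T(f)\le 5\ln(eDT)\;\mathbb E|S_K|+2\sum_{k=1}^D(L_kT_{E,k})^a.\tag{4}$$

*In particular, if $\mathcal T$ is a hierarchical net, then*

$$R_T(f)\le 5\cdot3^d\ln(eDT)\Big(1+\mathbb E\big[L_K^a\big]T^a\Big)+2\sum_{k=1}^D(L_kT_{E,k})^a.\tag{5}$$

Inequality (5) is Theorem 1 of [2] with the hidden factors written out. It assumes nothing about the spacing of the $L_k$, and the depth enters those factors only through a logarithm. The factor $3^d$ is the packing constant from (2). The additive $1$ can be dropped when $L_1T\ge1$. In general it is needed, since the first round alone can cost $1/8$ against a constant function.

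**Arbitrary sequences.** For `propagate`, the net hypothesis in (5) cannot be removed.

**Proposition 1.** *Let $T$ be a multiple of $4$, and let $d=1$, $D=2$, $L_1=1$ and $L_2=4\sqrt T$. There are a data sequence, a pruning and an admissible $f$ for which Algorithm 1 with `propagate` has $R_T(f)\ge T/32-1/2$, while the expression inside $\widetilde O$ in (1) equals $4T^{3/4}$.*

By (4), a subroutine only has to build a routing tree with small levels. Appendix A describes two that always do so.

**Theorem 2.** *On every instance sequence, the subroutines `children` and `bottomUp` produce routing trees whose levels satisfy, respectively,*

$$|S_k|\le\big(4^d\log_2(2T)\big)^kN_k\qquad\text{and}\qquad |S_k|\le13^d\log_2(2T)\,N_k .$$

With either subroutine, (1) therefore holds on every sequence, for all prunings of the resulting tree and all admissible functions, with the same additive $1$ as in (5). The subroutine `children` is a minimal change to `propagate` and suffices for fixed $D$. With `bottomUp`, the hidden factor remains logarithmic in $D$.

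## 6 Future work

The subroutine `bottomUp` needs no time horizon, but it starts new nodes whenever $t$ doubles. It would be useful to obtain its level sizes without such restarts. We have also not treated the variants in [2] for local dimension and local losses. Lemma 2 involves neither the loss nor the radii, so it is available in those settings too.

## Appendix A. Omitted subroutines

*Epoch* $m\ge1$ consists of the rounds $2^{m-1}\le t<2^m$. The first $T$ rounds meet at most $\log_2(2T)$ epochs.

> **Subroutine `children`.** Start at the root. For $k=1,\dots,D$, move to the child whose center is nearest to $x_t$, provided it is within $\rho(k,t)$. If there is no such child, create one centered at $x_t$ and move to it. The nodes moved to form $\pi_t$.

> **Subroutine `bottomUp`.** In epoch $m$, use only nodes created in that epoch. Let $r_k$ be the largest number $2^i$, $i\in\mathbb Z$, not exceeding $\rho(k,2^m)/2$. Set $z_{D+1}=x_t$. For $k=D,\dots,1$, activate the oldest level-$k$ node whose center is within $r_k$ of $z_{k+1}$, first creating one at $z_{k+1}$ if there is none. Let $z_k$ be its center. The parent of an active node is the active node one level up, or the root on level $1$.

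## Appendix B. Learning over trees

Both lemmas hold for any routing tree.

**Lemma 1 (One node).** *For every non-root node $v$ and every $c\in[0,1]$,*

$$\sum_{t\in T_v}\big(\ell_t(\hat y_t)-\ell_t(c)\big)\le\tfrac52\ln(eDT).$$

*Proof.* There are at most $DT$ non-root nodes. Regard each as having weight $1$ from the start. Step 4 preserves the total weight, so no weight ever exceeds $DT$. The map $y\mapsto e^{-\ell_t(y)/2}=e^{-(y-y_t)^2/4}$ is concave on $[0,1]$, so $Z_t\le e^{-\ell_t(\hat y_t)/2}$. The final weight $w_v$ therefore satisfies

$$\sum_{t\in T_v}\big(\ell_t(\hat y_t)-\ell_t(\hat y_{v,t})\big)\le2\ln w_v\le2\ln(DT).\tag{6}$$

Let $b_1,\dots,b_n$ be the labels received by $v$. Let $\mu_j$ be the mean of the first $j$ of them, with $\mu_0$ the default prediction, and put $Q_j(y)=\sum_{i\le j}(b_i-y)^2$. Since $Q_j(y)=Q_j(\mu_j)+j(y-\mu_j)^2$ and $|\mu_j-\mu_{j-1}|\le1/j$,

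$$(b_j-\mu_{j-1})^2=Q_j(\mu_{j-1})-Q_{j-1}(\mu_{j-1})\le Q_j(\mu_j)-Q_{j-1}(\mu_{j-1})+\frac1j .$$

Summing over $j$ and using $Q_n(\mu_n)\le Q_n(c)$ gives $\sum_{t\in T_v}(\ell_t(\hat y_{v,t})-\ell_t(c))\le\frac12\ln(eT)$. Add this to (6). ∎

**Lemma 2 (Counting leaves).** *Every pruning satisfies $|E|\le2\,\mathbb E|S_K|$.*

*Proof.* Order the $n=|E|$ leaves so that their levels satisfy $k_1\le\dots\le k_n$. The subtrees of $\mathcal T$ rooted at these leaves are disjoint, and each reaches level $D$. The first $j$ of them all meet level $k_j$, so $|S_{k_j}|\ge j$. Hence

$$\mathbb E|S_K|=\frac1n\sum_{j=1}^n|S_{k_j}|\ge\frac{n+1}2. \qquad ∎$$

## Appendix C. Proof of Theorem 1

Let $v\in E_k$ and $t\in T_v$. The loss is $1$-Lipschitz on $[0,1]$, so (3) and admissibility give

$$\ell_t\big(f(x_v)\big)-\ell_t\big(f(x_t)\big)\le L_k\,\rho(k,t)=L_k^a\,t^{a-1}.$$

The rounds spent in $E_k$ are $T_{E,k}$ distinct positive integers. The sum of $t^{a-1}$ over them is thus at most $\int_0^{T_{E,k}}s^{a-1}\,ds\le2T_{E,k}^a$. Now apply Lemma 1 with $c=f(x_v)$ to each $v\in E$ and add:

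$$R_T(f)\le\tfrac52\ln(eDT)\,|E|+2\sum_{k=1}^D(L_kT_{E,k})^a .$$

Lemma 2 gives (4). In a hierarchical net, (2) gives $|S_k|\le(1+2/\rho(k,T))^d\le3^dN_k$, and (5) follows. ∎

## Appendix D. Additional proofs

**Proof of Proposition 1.** By the symmetry $y\mapsto1-y$, we may assume that the default prediction is at most $1/2$. In $\mathcal X=[-1,1]$, take $x_1=0$ and $x_t=t^{-1/2}=\rho(1,t)$ for $t\ge2$.

Level $1$ has a single node, centered at $0$. In round $t\ge2$ its ball contains none of $x_2,\dots,x_{t-1}$. The only level-$2$ center considered is therefore $0$, which is at distance $\rho(1,t)>\rho(2,t)$ from $x_t$. So every round activates a new level-$2$ node, which predicts the default value.

Let $f$ equal $1$ for $x\le(3T/4)^{-1/2}$, equal $0$ for $x\ge(T/2)^{-1/2}$, and be linear in between. Its Lipschitz constant is $\sqrt T/(\sqrt2-\sqrt{4/3})<L_2$. It is thus admissible for the pruning $E=S_2$, for which the expression in (1) is $2\sqrt{L_2T}=4T^{3/4}$.

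Set $y_1=0$ and $y_t=f(x_t)$ for $t\ge2$. The total loss of $f$ is $1/2$. The first $T/2$ labels are $0$, so the level-$1$ node never predicts more than $1/2$, and neither does the algorithm. Each of the last $T/4$ labels is $1$ and costs the algorithm at least $1/8$. ∎

**Proof of Theorem 2 for `children`.** The subroutine builds a routing tree by construction. Put $N_0=1$. It suffices to show that a node $u$ on level $k-1$ gains at most $4^dN_k/N_{k-1}$ children per epoch.

All children of $u$ have $\rho(k,T)$-separated centers. By (2) there are at most $3^dN_k$ of them, which settles the case $N_{k-1}=1$.

Otherwise $N_k/N_{k-1}=(L_k/L_{k-1})^a$. The children created in epoch $m$ have $\rho(k,2^m)$-separated centers, all within $\rho(k-1,2^{m-1})$ of $x_u$. By (2) their number is at most

$$\Big(1+2\sqrt2\,(L_k/L_{k-1})^{1/(d+1)}\Big)^d\le4^d(L_k/L_{k-1})^a. \qquad ∎$$

**Proof of Theorem 2 for `bottomUp`.** Fix an epoch $m$. Its thresholds satisfy $r_1\ge\dots\ge r_D$. Its level-$k$ centers are $r_k$-separated, and for $k<D$ each of them is also a level-$(k+1)$ center.

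*Paths.* Once a level-$(k+1)$ node has been active, the oldest level-$k$ node within $r_k$ of its center exists and stays the same for the rest of the epoch. Parents are therefore well defined, and each $\pi_t$ is a path.

*Radii.* We have $\|z_j-z_{j+1}\|\le r_j$ for all $j$. If $j<D$ and $r_j=r_{j+1}$, then $z_j$ and $z_{j+1}$ are level-$(j+1)$ centers within $r_{j+1}$ of each other, so they coincide. The nonzero steps from $z_{D+1}=x_t$ to $z_k$ are thus bounded by distinct powers of two, each at most $r_k$. This gives (3):

$$\|x_t-z_k\|\le2r_k\le\rho(k,2^m)\le\rho(k,t).$$

*Sizes.* Since $2^m\le2T$, we have $r_k>\rho(k,2T)/4\ge\rho(k,T)/(4\sqrt2)$. By (2), the epoch creates at most $(1+8\sqrt2/\rho(k,T))^d\le13^dN_k$ nodes on level $k$. Summing over the epochs completes the proof. ∎
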